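# Learning vector spaces over arbitrary recursive fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $V$ be a recursively enumerable subspace of the standard recursive vector space $V_\infty$, and let $\mathcal L(V)$ be the lattice of its recursively enumerable superspaces. For infinite fields, Harizanov and Stephan proved that $\mathcal L(V)$ is behaviourally correct learnable by switching type of information iff $V$ has finite codimension or is 0-thin or 1-thin. We remove the restriction on the field. Learnability is always equivalent to the conjunction of one algebraic and two effective conditions. Over infinite fields the first implies the other two, while over finite fields they are independent. Over every finite field there are learnable spaces that are not $k$-thin for any $k$. Indeed, every isomorphism type of $\mathcal L(V)$ left undecided by the earlier results has both a learnable and a nonlearnable representative. The index set of the learnable spaces, which is $\Pi^0_4$ over infinite fields, is $\Sigma^0_5$-complete over finite fields.

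*Keywords:* Inductive inference; Switching type of information; Recursively enumerable vector spaces; Maximal spaces; Finite fields

## 1. Introduction

In the model of Gold [6], a learner identifies a recursively enumerable (r.e.) set from a text, which lists its elements, or from an informant, which also lists its nonelements. Jain and Stephan [8] introduced an intermediate protocol. The learner chooses at each step between positive and negative data, but it is guaranteed complete information of one type only if it eventually stays with that type. Behaviourally correct learning under this protocol is denoted by *SwBC*.

Stephan and Ventsov [13] related the learnability of ideals to the algebraic structure of a ring. Harizanov and Stephan [7] did the same for the class $\mathcal L(V)$ of r.e. superspaces of an r.e. vector space $V$. By their Theorem 3.2, over an infinite recursive field $\mathcal L(V)$ is *SwBC*-learnable iff $V$ has finite codimension or is 0-thin or 1-thin.

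For finite fields they obtained two bounds [7, Proposition 5.1]. For a space of infinite codimension, being $k$-thin for some $k$ is sufficient, and being maximal is necessary. This leaves the maximal spaces that are not thin. Their characterization for matroids [7, Theorem 5.4] does not decide this case, since it concerns learners with an oracle for the halting problem. The later work on matroids by Gao, Stephan, Wu and Yamamoto [5] concerns other learning criteria. To our knowledge, the case has remained open.

In Section 3 we characterize *SwBC*-learnability over every recursive field. Two effective conditions appear that are automatic over infinite fields. One asks for a recursive substitute for dimension over $V$. The other asks that the recursive linear functionals vanishing on $V$ form a learnable class of functions.

In Section 4 we show that neither bound of [7] is exact over any finite field, and that no property of the abstract lattice $\mathcal L(V)$ can close the gap. We also show that the three conditions are independent and have the least possible arithmetical complexity. In Section 5 we show that the optimal bound on the number of switches is 0, 1 or infinite, and that all three cases occur. The learnable vector spaces in [7] need at most one switch.

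## 2. Preliminaries

### 2.1. Notions from recursion theory

We follow Soare [12]. The partial recursive functions are $\varphi_0,\varphi_1,\dots$, and $\langle\cdot,\cdot\rangle$ is a recursive pairing bijection. Finite sets are given by canonical indices. A coinfinite r.e. set is *maximal* if no r.e. set splits its complement into two infinite parts. We use the existence of maximal sets and the $\Sigma^0_3$-completeness of the index set of the cofinite r.e. sets.

### 2.2. Notions from algebra

Fix a recursive field $F$. The space $V_\infty$ over $F$ has the standard basis $\epsilon_0,\epsilon_1,\dots$. We write $\operatorname{sp}(D)$ for the span of $D$ and put $E_n=\operatorname{sp}\{\epsilon_p:p<n\}$. Let $V_0,V_1,\dots$ be the standard numbering of the r.e. subspaces, and let $V_{e,s}$ be the finite set of vectors enumerated into $V_e$ within $s$ steps.

Throughout, $V$ is an r.e. subspace. A space $W\in\mathcal L(V)$ is *small* if $W/V$ has finite dimension, and *large* otherwise. The space $V$ is *maximal* [11] if it has infinite codimension and every large member of $\mathcal L(V)$ has finite codimension. It is *$k$-thin* [9] if, in addition, the greatest codimension of a large member is $k$. It is *thin* if it is $k$-thin for some $k$.

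A linear functional $f$ is identified with the sequence $f(\epsilon_0),f(\epsilon_1),\dots$, and $f{\restriction}t$ denotes the first $t$ terms. It is *finitary* if almost all terms are 0. Put
$$V^\circ=\{f: f\text{ is a recursive linear functional vanishing on }V\},\qquad \widehat V=\bigcap_{f\in V^\circ}\ker f .$$
The *defect* of $V$ is $\dim(\widehat V/V)\in\mathbb N\cup\{\infty\}$.

Suppose that $W\in\mathcal L(V)$ has a complement with finite basis $x_1,\dots,x_c$. The unique scalars $f_i(x)$ with $x-\sum_i f_i(x)x_i\in W$ can be found by enumerating $W$. Thus $f_1,\dots,f_c\in V^\circ$. Consequently, if $V$ is maximal, the large members of $\mathcal L(V)$ are exactly the finite intersections of kernels of members of $V^\circ$. In particular, a maximal space is $k$-thin iff $\dim V^\circ=k$.

**Proposition 2.1.** *Let $V$ and $V'$ be maximal spaces that are not thin and have the same defect. Then some linear isomorphism from $V_\infty/V$ to $V_\infty/V'$ carries $\mathcal L(V)$ onto $\mathcal L(V')$.*

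**Proof.** The spaces $Q=V_\infty/\widehat V$ and $V^\circ$ have countably infinite dimension, and evaluation is a nondegenerate pairing between them. As in Mackey [10], we construct bases $(y_i)$ of $Q$ and $(f_i)$ of $V^\circ$ with $f_i(y_j)=\delta_{ij}$.

At an even step $n$, take the first $y\in Q$ outside the span of the earlier $y_i$ and put $y_n=y-\sum_{i<n}f_i(y)y_i$. Choose $f\in V^\circ$ with $f(y_n)=1$ and put $f_n=f-\sum_{i<n}f(y_i)f_i$. At odd steps exchange the roles of $Q$ and $V^\circ$.

Lift the $y_i$ to $V_\infty/V$ and add a basis of $\widehat V/V$. With respect to the resulting basis, $V^\circ$ is spanned by the coordinate functionals of the $y_i$. Matching this basis with the corresponding one for $V'$ gives an isomorphism that identifies $V^\circ$ with $V'^\circ$. It therefore preserves both the small and the large members. □

### 2.3. Notions from learning theory

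A *history* is a finite sequence of vectors and pause symbols $\#$. A *learner* is a total recursive function assigning to each history a hypothesis, which is an index of an r.e. subspace, and a request, which is positive or negative. The next entry of the history is the answer to this request. Relative to a given learner, $\operatorname{pos}(\sigma)$ and $\operatorname{neg}(\sigma)$ are the sets of vectors in $\sigma$ that answer positive and negative requests. A history $\sigma$ *fits* $W$ if $\operatorname{pos}(\sigma)\subseteq W$ and $\operatorname{neg}(\sigma)\cap W=\emptyset$.

**Definition 2.2** ([7, 8]). A *dialogue* for $W$ is an infinite sequence whose initial segments fit $W$ and which satisfies the following.

- If almost all requests are positive, then every element of $W$ occurs.
- If almost all requests are negative, then every nonelement of $W$ occurs.

A learner *SwBC-learns* a class if, on every dialogue for every member $W$, almost all of its hypotheses are indices for $W$.

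A *switch* is a change of request between consecutive steps. Our learners make finitely many switches on each dialogue, but our negative results do not assume this.

A class of recursive functions is *BC-learnable* [1, 4] if there is a total recursive $B$ such that, for every $f$ in the class, $\varphi_{B(f\restriction t)}=f$ for almost all $t$. The finitary functionals are *BC*-learnable by guessing that all unseen values are 0. We write $B_a$ for $\varphi_a$ viewed as a possibly partial learner of functions.

A *lock* for $W$ is a history that fits $W$ and such that the learner conjectures $W$ on all its extensions that fit $W$, including the history itself. The lock is *positive* (*negative*) if the requests at all these extensions are positive (negative). The next lemma combines the locking argument of Blum and Blum [3] with the argument of [7, Theorem 2.2].

**Lemma 2.3.** *Let $M$ SwBC-learn $\mathcal L(V)$, and let $\sigma$ fit $W\in\mathcal L(V)$.*

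(a) *If $W$ is large, then $\sigma$ extends to a negative lock for $W$.*

(b) *If $W$ has infinitely many superspaces, then $\sigma$ extends to a positive lock for $W$.*

**Proof.** For $U\subseteq U'$, a *$(U,U')$-history* is one that fits both spaces. A *fair step* for $(U,U')$ answers a positive request with the first element of $U$ not yet presented, and a negative request with the first nonelement of $U'$ not yet presented. It answers $\#$ if there is no such vector.

First, $\sigma$ extends to a lock $\tau$ for $W$. Otherwise we could alternate fair steps for $(W,W)$ with fitting extensions that produce a wrong hypothesis. This would give a dialogue for $W$ on which $M$ fails.

(a) Let $U=V+\operatorname{sp}(\operatorname{pos}(\tau))$, a proper subspace of $W$. Suppose that every $(U,W)$-history extending $\tau$ extends to a $(U,W)$-history with a positive request. Repeatedly pass to such an extension and take a fair step for $(U,W)$. The result is a dialogue for $U$ on which $M$ almost always conjectures $W$, a contradiction.

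Hence some $(U,W)$-history $\tau'$ extending $\tau$ has only negative requests at its $(U,W)$-extensions. By induction on length, every extension of $\tau'$ that fits $W$ is a $(U,W)$-history. So $\tau'$ is a negative lock.

(b) The space $V_\infty/W$ has infinitely many one-dimensional subspaces, and each element of $\operatorname{neg}(\tau)$ lies in only one of them. Choose $x\notin W$ such that $W'=W+Fx$ avoids $\operatorname{neg}(\tau)$. If every $(W,W')$-history extending $\tau$ extended to one with a negative request, fair steps would give a dialogue for $W'$ on which $M$ almost always conjectures $W$. As in (a), a history at which this fails is a positive lock for $W$. □

## 3. Learnability over an arbitrary recursive field

The dimension of $(V+\operatorname{sp}(D))/V$ need not be computable from the finite set $D$. A learner needs only a function that is bounded on the same r.e. spaces.

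**Definition 3.1.** A *coarse rank* for $V$ is a total recursive function $\rho$ from the finite subsets of $V_\infty$ to $\mathbb N$ such that, for every $W\in\mathcal L(V)$, the function $\rho$ is bounded on the finite subsets of $W$ iff $W$ is small.

**Theorem 3.2.** *Let $F$ be any recursive field and $V$ any r.e. subspace of $V_\infty$. Then $\mathcal L(V)$ is SwBC-learnable iff the following three conditions hold.*

(A) *Every large member of $\mathcal L(V)$ has only finitely many superspaces.*

(B) *The space $V$ has a coarse rank.*

(C) *The class $V^\circ$ is BC-learnable.*

*If $F$ is infinite, then* (A) *implies* (B) *and* (C).

Over an infinite field, a space has finitely many superspaces iff its codimension is at most 1. There (A) is the criterion of [7, Theorem 3.2]. Over a finite field, (A) says that $V$ has finite codimension or is maximal.

We first show how (C) is used. Let $F$ be finite. A finite set $N$ *excludes* a subspace $Y$ if $Y-\{0\}\subseteq N$. Let $c(N)$ be the greatest dimension of a subspace excluded by $N$. The function $c$ is recursive. If $N_0\subseteq N_1\subseteq\cdots$ are finite sets with union $V_\infty-W$, then $c(N_t)$ increases to the codimension of $W$, whether finite or infinite.

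**Lemma 3.3.** *Let $F$ be finite and assume* (C). *There is a recursive function $G$ such that, whenever $W\in\mathcal L(V)$ has finite codimension and $N_0\subseteq N_1\subseteq\cdots$ are finite sets with union $V_\infty-W$, the value $G(N_t,t)$ is an index for $W$ for almost all $t$.*

**Proof.** Let $B$ learn $V^\circ$. Given $N$ and $t$, take the first subspace $Y$ of dimension $c=c(N)$ excluded by $N$, in a fixed effective list of the finite subspaces. Let $x_1,\dots,x_c$ be its first basis.

Call $p$ *resolved* if exactly one $y\in Y$ satisfies $\epsilon_p-y\notin N$, and write this vector as $\sum_i a_{i,p}x_i$. Let $m\le t$ be greatest such that all $p<m$ are resolved. Let $\psi_i$ be the partial function with index $B(a_{i,0},\dots,a_{i,m-1})$. Then $G(N,t)$ is an index for the span of those vectors
$$\epsilon_p-\sum_{i=1}^c\psi_i(p)x_i\qquad(p\in\mathbb N)$$
that are defined.

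Along the sequence $(N_t)$, the space $Y$ stabilizes on a complement of $W$. Write the projection onto $Y$ along $W$ as $\pi=\sum_i f_ix_i$, where $f_i\in V^\circ$. Since $\epsilon_p-y\in W$ iff $y=\pi(\epsilon_p)$, every resolved $p$ then has $a_{i,p}=f_i(\epsilon_p)$, and every $p$ is eventually resolved. Hence $m$ tends to infinity, and $\psi_i=f_i$ for all $i$ and almost all $t$. The conjectured space is then the image of $\mathrm{id}-\pi$, which is $W$. □

**Proof of Theorem 3.2.** *Necessity.* Let $M$ learn $\mathcal L(V)$.

(A) If a large $W$ had infinitely many superspaces, Lemma 2.3 would give a negative lock for $W$ that extends to a positive lock for $W$. This is impossible.

(B) If $V$ has finite codimension, take $\rho=0$. Assume otherwise. For a finite set $D$ and a history $\sigma$, put $Z=V+\operatorname{sp}(D\cup\operatorname{pos}(\sigma))$. Say that $D$ *releases* $\sigma$ if

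- $Z$ meets $\operatorname{neg}(\sigma)$, or
- the request at $\sigma\tau$ is negative for some finite sequence $\tau$ over $Z\cup\{\#\}$.

This relation is r.e.

Let $W$ be large and $\sigma$ arbitrary. We claim that some finite subset of $W$ releases $\sigma$. Put $W'=W+\operatorname{sp}(\operatorname{pos}(\sigma))$. If $W'$ meets $\operatorname{neg}(\sigma)$, the first clause applies. Otherwise $\sigma$ fits the large space $W'$ and extends to a negative lock for it. Stop this extension at the first negative request at or after $\sigma$. All entries added up to that point lie in $W'\cup\{\#\}$, so the second clause applies. In both cases finitely many vectors of $W$ suffice.

Let $W$ be small. It has infinite codimension, so it has a positive lock $\sigma$. No finite subset of $W$ releases $\sigma$.

Fix an effective list of all histories. Let $\rho(D)$ be the greatest $k\le|D|$ such that, within $|D|$ steps of the enumeration of the release relation, each of the first $k$ histories is seen to be released by a subset of $D$. By the last two paragraphs, $\rho$ is unbounded on every large space and bounded on every small one.

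(C) For $f\in V^\circ$, consider the following dialogue for $\ker f$. The $i$th answer is the first vector of the requested type, among the first $i$ vectors of $V_\infty$, that has not yet been presented. It is $\#$ if there is none. From $f{\restriction}t$ we can compute an initial segment of this dialogue whose length tends to infinity with $t$. Let $e$ be the hypothesis of $M$ on that segment.

If $f{\restriction}t$ consists of zeros, conjecture the zero functional. Otherwise take the least $r$ with $f(\epsilon_r)\neq0$. Conjecture the program that, on input $p$, searches for $a\in F$ with $\epsilon_p-a\epsilon_r\in V_e$ and returns $af(\epsilon_r)$. It computes $f$ whenever $V_e=\ker f$. This learns $V^\circ$.

*Sufficiency.* Let $P$ and $N$ be the sets of positive and negative data received by step $t$. If $V$ has finite codimension, it suffices to request only positive data and conjecture $V+\operatorname{sp}(P)$. So assume that the codimension is infinite.

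Suppose that $F$ is infinite and (A) holds. We recall the learner of [7]. The only large members are $V_\infty$ and the recursive space $\widehat V$, which may coincide. Request negative data, conjecturing $V_\infty$ while $N=\emptyset$ and $\widehat V$ afterwards. If $N$ meets $\widehat V$, change permanently to positive data and conjecture $V+\operatorname{sp}(P)$. This change occurs exactly when the target is small, so the learner succeeds. Only (A) was used. By necessity, (B) and (C) follow.

Now suppose that $F$ is finite and (A), (B), (C) hold. Put $r(P)=\max_{D\subseteq P}\rho(D)$ and use the following algorithm.

- If $r(P)\le c(N)$, request a positive datum and conjecture $V+\operatorname{sp}(P)$.
- If $r(P)>c(N)$, request a negative datum and output $G(N,t)$.

Consider a dialogue for $W\in\mathcal L(V)$. Both $r(P)$ and $c(N)$ are nondecreasing. A switch to negative data requires an increase of $r(P)$, and a switch to positive data requires an increase of $c(N)$. If $W$ is small, then $r(P)$ is bounded. If $W$ is large, then $c(N)$ is bounded by (A). So there are finitely many switches.

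If the final requests are positive, then $N$ stabilizes and $P$ exhausts $W$. Since $r(P)\le c(N)$, the space $W$ is small, and $V+\operatorname{sp}(P)=W$ from some point on. If the final requests are negative, then $P$ stabilizes and $N$ exhausts $V_\infty-W$. Since $c(N)<r(P)$, the space $W$ has finite codimension, and Lemma 3.3 applies. □

## 4. Learning maximal spaces over finite fields

In this section $F$ is finite unless stated otherwise. We give a construction that always secures (A) and (B), and whose parameters control the defect and condition (C). Condition (B) comes from the following observation.

**Lemma 4.1.** *If $V$ is maximal and $\dim(V\cap E_{2^\ell})\le\ell$ for all $\ell$, then $V$ has a coarse rank.*

**Proof.** Put
$$\rho(D)=\max_{\ell\le|D|}\bigl(\dim(\operatorname{sp}(D)\cap E_{2^\ell})-\ell\bigr).$$
If $\dim(W/V)=k$, then $\dim(W\cap E_{2^\ell})\le\ell+k$, so $\rho\le k$ on the subsets of $W$. If $W$ has finite codimension $c$, then $\dim(W\cap E_{2^\ell})\ge2^\ell-c$, so $\rho$ is unbounded on them. □

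The construction uses three classical devices. Differences $x-w$ with $w\in V_e$ are put into $V$, as in the construction of supermaximal spaces [9]. The space is kept sparse, as is Post's simple set. Predictions of learners are contradicted, as in the proof that the class of all recursive functions is not *BC*-learnable [1, 4].

Call $p\in\mathbb N$ *free* over a subspace $U$ if $\epsilon_p\notin U+E_p$. Exactly $\dim(U\cap E_m)$ numbers below $m$ are not free over $U$. If $U$ is finite and $p$ is free over $U$, let $\lambda(U,p)$ be the first finitary functional that vanishes on $U+E_p$ and has value 1 at $\epsilon_p$. It can be computed from $U$ and $p$.

*Block* $\ell$ is the interval $[2^\ell,2^{\ell+1})$. We write $\operatorname{bl}(p)$ for the number of the block containing $p$, and put $\operatorname{bl}(0)=0$.

**Parameters.** We are given $d\in\mathbb N\cup\{\infty\}$ and uniformly recursive sets $C_{k,0}\subseteq C_{k,1}\subseteq\cdots$ with unions $C_k$. If $d$ is finite, put $d_0=d$ and $J=\{j:j\ge d\}$. If $d=\infty$, put $d_0=0$ and let $J$ be the set of even numbers.

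**Construction.** After stage $s$ we have a finite subspace $V^s$. Let $J^s$ be the set of $j\in J$ that are free over $V^s$. For each $j\in J^s$ we also have a finitary functional $g_j^s$ such that
$$g_j^s\text{ vanishes on }V^s+E_j,\qquad g_j^s(\epsilon_j)=1.\tag{1}$$
Start with $V^0=\{0\}$ and $g_j^0=\lambda(V^0,j)$. This counts as a *reset* of every $j\in J$.

There are two kinds of tasks. At each stage $s+1$ one task is considered, according to a recursive schedule in which every task occurs infinitely often. It acts if it has never acted before and its condition holds. Whatever is not explicitly changed is kept.

- *Space tasks* are the triples $(e,n,x)$ with $e\le n$ and $x\in E_{n+1}$, numbered effectively without repetitions. The condition of the $i$th such task is that, for some $w\in V_{e,s}$, the vector $y=x-w$ satisfies
$$y\notin V^s+E_{2^i+d_0}\quad\text{and}\quad g_j^s(y)=0\ \text{ for all }j\in J^s\text{ with }j<n.$$
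  The task acts by putting $V^{s+1}=V^s+Fy$ for the first such $y$. It also *resets* every $j\in J^{s+1}$ with $j\ge n$, by putting $g_j^{s+1}=\lambda(V^{s+1},j)$.

- *Diagonal tasks* are the pairs $(j,q)$ with $j\in J$, $q$ odd and $\operatorname{bl}(q)>j$. Write $\operatorname{bl}(j)=\langle a,b\rangle$. The condition has three parts.

  1. We have $j\in J^s$, the number $q$ is free over $V^s$, and $\operatorname{bl}(q)\notin C_{\operatorname{bl}(j),s}$.
  2. No task $(j',q)$ has acted, and $\operatorname{bl}(q')<\operatorname{bl}(q)$ for every task $(j,q')$ that has acted.
  3. Within $s$ steps, $B_a(g_j^s{\restriction}q)$ returns a program and this program, on input $q$, returns $g_j^s(\epsilon_q)$.

  The task acts by defining $h_q=\lambda(V^s,q)$ and putting $g_j^{s+1}=g_j^s+h_q$. We then say that $q$ is *used*.

Both actions preserve (1), the second because $q>j$. Put $V=\bigcup_sV^s$ and $J^\infty=\bigcap_sJ^s$. For fixed $d$, an index of $V$ is computable from an index of the family $(C_{k,s})$.

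**Lemma 4.2.** *The space $V$ is maximal and not thin, has defect $d$, and satisfies $\dim(V\cap E_{2^\ell})\le\ell$ for all $\ell$. The pointwise limits $g_j=\lim_s g_j^s$, for $j\in J^\infty$, exist and form a basis of $V^\circ$. Almost every block contains a member of $J^\infty$ and an odd number that is free over $V$ and never used.*

**Proof.** *Sparseness.* If $y\notin V^s+E_m$, then $(V^s+Fy)\cap E_m=V^s\cap E_m$. So only the space tasks with number $i<\ell$ can enlarge $V^s\cap E_{2^\ell}$, each by at most one dimension. This proves the bound. Likewise $V\cap E_{d_0}=\{0\}$.

Block $\ell\ge1$ has $2^{\ell-1}$ even and $2^{\ell-1}$ odd members. At most $\ell+1$ of its members are not free over $V$. At most $\ell$ are used, since each $j<\ell$ uses at most one. This proves the last assertion of the lemma. In particular, $J^\infty$ is infinite and $V$ has infinite codimension.

*The limit functionals.* Let $j\in J^\infty$. Since $F$ is finite, only finitely many space tasks have $n\le j$, so $j$ has a last reset. Let $\gamma_j$ be the functional assigned at that reset, and let $A_j$ be the set of $q$ such that $(j,q)$ acts afterwards. The set $A_j$ is enumerated in increasing order, so it is recursive. As $h_q$ vanishes on $E_q$, the limit
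$$g_j=\gamma_j+\sum_{q\in A_j}h_q\tag{2}$$
exists pointwise and is recursive. By (1), it vanishes on $V+E_j$ and has value 1 at $\epsilon_j$. Hence $g_j\in V^\circ$, and
$$\text{the }g_j\text{ with }j\in J^\infty,\ j<n,\text{ are linearly independent on }E_n.\tag{3}$$
Let $H_n$ be the intersection of the kernels of the functionals in (3).

*Maximality.* Let $V_e\in\mathcal L(V)$ be large. We claim that
$$E_{n+1}\cap H_n\subseteq V_e\qquad\text{for all }n\ge e.\tag{4}$$
Take $x\in E_{n+1}\cap H_n$, and let $i$ be the number of the task $(e,n,x)$. Since $H_n$ has finite codimension, $V_e\cap H_n$ has infinite dimension over $V$. So it contains a vector $w\notin V+E_{2^i+d_0}+Fx$. Then $y=x-w$ lies in $H_n$ and outside $V+E_{2^i+d_0}$.

For all large $s$ we have $w\in V_{e,s}$, the sets $J^s$ and $J^\infty$ agree below $n$, and $g_j^s(y)=g_j(y)=0$ for their members $j<n$. So the condition of the task holds at almost all stages, and the task acts at some stage. Its action ensures $x\in V_e+V=V_e$, which proves (4).

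By (3), the coset $\epsilon_n+E_n$ meets $H_n$. Thus (4) gives $\epsilon_n\in V_e+E_n$ for all $n\ge e$. By induction, $V_e+E_e=V_\infty$. Hence $V$ is maximal.

*The space $V^\circ$.* Let $f\in V^\circ$. Its kernel is a large space $V_e$. By (4), for every $n\ge e$ the functional $f$ agrees on $E_{n+1}$ with a linear combination $f_n$ of the $g_j$ with $j<n$. The combinations $f_n$ and $f_{n+1}$ agree on $E_{n+1}$, so they are equal by (3). Therefore $f=f_e$. Thus the $g_j$ form a basis of $V^\circ$. This basis is infinite, so $V$ is not thin.

*The defect.* The $g_j$ with $j\ge m$ vanish on $E_m$. By (3),
$$\dim(\widehat V\cap E_m)=m-|J^\infty\cap[0,m)|.$$
Hence $\dim(\widehat V\cap E_m)-\dim(V\cap E_m)$ counts the numbers below $m$ that are free over $V$ and outside $J$. If $d$ is finite, the free numbers outside $J$ are exactly $0,\dots,d-1$. If $d=\infty$, there are infinitely many. So the defect is $d$. □

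By Lemmas 4.1 and 4.2, the constructed space always satisfies (A) and (B). The next two lemmas control (C).

**Lemma 4.3.** *If for every $a$ there is $b$ such that $C_{\langle a,b\rangle}$ is coinfinite, then $V^\circ$ is not BC-learnable.*

**Proof.** Suppose that $B$ learns $V^\circ$. Since $B$ has infinitely many indices, we can choose $a,b$ such that $B=B_a$, the set $C_{\langle a,b\rangle}$ is coinfinite, and block $\langle a,b\rangle$ contains some $j\in J^\infty$.

If $q\in A_j$ and $(j,q)$ acts at stage $s+1$, then $g_j{\restriction}q=g_j^s{\restriction}q$ and $g_j(\epsilon_q)=g_j^s(\epsilon_q)+1$. So $B(g_j{\restriction}q)$ is not a program for $g_j$. As $B$ learns $g_j$, the set $A_j$ is finite. Hence only finitely many tasks $(j,q')$ ever act, and $g_j^s=g_j$ for almost all $s$.

Take a sufficiently large $\ell\notin C_{\langle a,b\rangle}$, and an odd $q$ in block $\ell$ that is free over $V$ and never used. Then $B(g_j{\restriction}q)$ is a program for $g_j$, and the condition of $(j,q)$ holds at almost all stages. So $q$ is used, a contradiction. □

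**Lemma 4.4.** *If $d=\infty$ and $C_k$ is cofinite for almost all $k$, then $V^\circ$ is BC-learnable.*

**Proof.** Call $j\in J^\infty$ *exceptional* if $C_{\operatorname{bl}(j)}$ is coinfinite. There are finitely many exceptional $j$. The learner contains a list of them, with decision procedures for their sets $A_j$.

For even $j$, consider the last reset of $j$ up to stage $t$. Let $\gamma_j^t$ be the functional assigned at that reset, and let $A_j^t$ be the set of all $q$ such that $(j,q)$ acts at any time after it.

On input $f{\restriction}t$, the learner outputs a program that computes scalars $c_0,c_1,\dots$ in turn. Whenever $c_p\ne0$, the program also finds a functional $\eta_p$. This is $\gamma_p^t$ for even $p$. It is $h_p$ for odd $p$, in which case the program waits until the construction defines $h_p$. Terms with coefficient 0 are omitted from all sums.

- For $p<t$, put $c_p=f(\epsilon_p)-\sum_{r<p}c_r\eta_r(\epsilon_p)$. Let $S'$ be the set of even $p<t$ with $c_p\ne0$.
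- For even $p\ge t$, put $c_p=0$.
- For odd $p\ge t$, let $c_p$ be the sum of the $c_j$ over those $j\in S'$ that pass the following test. If $j$ is exceptional, test whether $p\in A_j$. Otherwise wait for an $s$ with $\operatorname{bl}(p)\in C_{\operatorname{bl}(j),s}$ and test whether $p\in A_j^t$. This is then decidable, because $(j,p)$ cannot act after stage $s$.

On input $p$, the program returns $\sum_{r\le p}c_r\eta_r(\epsilon_p)$.

For the verification, write $f\in V^\circ$ as $\sum_{j\in S}a_jg_j$, where $S\subseteq J^\infty$ is finite and all $a_j\neq0$. By (2),
$$f=\sum_{j\in S}a_j\gamma_j+\sum_{j\in S}\sum_{q\in A_j}a_jh_q.\tag{5}$$
The members of $S$ are even, and the $A_j$ are pairwise disjoint sets of odd numbers. So each $p$ is the subscript of at most one functional in (5). That functional vanishes on $E_p$ and has value 1 at $\epsilon_p$.

Take $t$ so large that it exceeds all members of $S$, no member of $S$ is reset after stage $t$, and $\operatorname{bl}(p)\in C_{\operatorname{bl}(j)}$ for all $p\ge t$ and all nonexceptional $j\in S$. By induction on $p<t$, the program recovers exactly the terms of (5) with subscript below $t$. In particular, every $h_p$ it waits for exists, $S'=S$, and $c_j=a_j$ for $j\in S$. For $p\ge t$, all tests terminate and decide whether $p\in A_j$. So the remaining terms are recovered too, and the program computes $f$. □

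**Theorem 4.5.** *For every finite field and every $d\in\mathbb N\cup\{\infty\}$, there are maximal spaces $V'$ and $V''$ of defect $d$, neither of them thin, such that $\mathcal L(V')$ is SwBC-learnable and $\mathcal L(V'')$ is not. Both spaces have a coarse rank, and all members of $V'^\circ$ are finitary.*

**Proof.** For $V'$, take $C_{k,s}=\mathbb N$ for all $k,s$. No diagonal task acts, so every $g_j$ is finitary and (C) holds. For $V''$, take $C_{k,s}=\emptyset$. Then (C) fails by Lemma 4.3. Apply Theorem 3.2. □

Together with Proposition 2.1, this shows that the lattice decides learnability in none of the cases left open by [7, Proposition 5.1].

**Corollary 4.6.** *For every maximal space $V$ over a finite field that is not thin, there are r.e. spaces $V'$ and $V''$ with $\mathcal L(V)\cong\mathcal L(V')\cong\mathcal L(V'')$ such that $\mathcal L(V')$ is SwBC-learnable and $\mathcal L(V'')$ is not. The isomorphisms are induced by linear isomorphisms of the quotient spaces.* □

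**Proposition 4.7.** *Over a finite field, none of the conditions* (A), (B), (C) *follows from the other two.*

**Proof.** The space $V''$ of Theorem 4.5 fails only (C).

For (A), identify $V_\infty$ with $V_\infty\oplus V_\infty$ by means of the even and odd basis vectors, and let $\pi_1,\pi_2$ be the projections. Let $V=V'\oplus V'$, where $V'$ is from Theorem 4.5 and has coarse rank $\rho'$. The space $V_\infty\oplus V'$ violates (A). All members of $V^\circ$ are finitary, so (C) holds. A space $W\in\mathcal L(V)$ is small iff both $\pi_i(W)$ are small in $\mathcal L(V')$. Hence $\rho'(\pi_1D)+\rho'(\pi_2D)$ is a coarse rank for $V$.

For (B), we adapt the idea of [7, Example 5.6]. Let $A$ be a maximal set and $V=\operatorname{sp}\{\epsilon_i:i\in A\}$. This space is maximal, as Shore observed (see [11]). Indeed, the numbers that are not free over $W\in\mathcal L(V)$ form an r.e. superset of $A$. If this set differs finitely from $A$, then $W$ is small. Otherwise it is cofinite, and $W$ has finite codimension.

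For $f\in V^\circ$, the set $\{i:f(\epsilon_i)\ne0\}$ is recursive and disjoint from $A$, hence finite. So (C) holds.

Suppose that $\rho$ is a coarse rank, bounded by $k$ on the subsets of $V$. Given $m$, search the large space $V+\operatorname{sp}\{\epsilon_i:i\ge m\}$ for a finite subset $D$ with $\rho(D)>k$. Compute $m'$ with $D\subseteq E_{m'}$. Since $D\not\subseteq V$, the interval $[m,m')$ contains a nonelement of $A$. Iteration gives a recursive partition of $\mathbb N$ into intervals, each meeting the complement of $A$. The union of every second interval splits this complement into two infinite parts, a contradiction. □

Beros [2] proved that behaviourally correct learnability from text is $\Sigma^0_5$-complete for arbitrary uniformly r.e. families. For switching, this complexity is already reached by the classes $\mathcal L(V)$ of a single isomorphism type.

**Theorem 4.8.** *Let $I_F=\{e:\mathcal L(V_e)\text{ is SwBC-learnable}\}$. If $F$ is infinite, then $I_F$ is $\Pi^0_4$. If $F$ is finite, then $I_F$ is $\Sigma^0_5$-complete. The hardness is witnessed by spaces that satisfy* (A) *and* (B) *and whose lattices are pairwise isomorphic.*

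**Proof.** The members of $\mathcal L(V_e)$ are the spaces $V_e+V_i$. Being small, having finite codimension and having codimension at most 1 are $\Sigma^0_3$ properties of $(e,i)$. So (A) is $\Pi^0_4$, which settles the case of infinite fields.

Boundedness of a total recursive function on the finite subsets of $V_e+V_i$ is $\Sigma^0_2$. So being an index of a coarse rank is $\Pi^0_4$, and (B) is $\Sigma^0_5$. The relation $\varphi_i\in V_e^\circ$ is $\Pi^0_2$, and the statement that a total $B_a$ learns a total $\varphi_i$ is $\Sigma^0_3$. So (C) is $\Sigma^0_5$. By Theorem 3.2, $I_F$ is $\Sigma^0_5$.

Let $F$ be finite and $T=\{z:\exists a\,R(z,a)\}$, where $R$ is $\Pi^0_4$. Replacing $R(z,a)$ by $(\exists a'\le a)R(z,a')$, we may assume that $R(z,a)$ holds for almost all $a$ when $z\in T$.

The negation of $R$ is $\Sigma^0_2$ relative to $\emptyset''$. Hence there are sets $X_{z,a}$, uniformly recursive in $\emptyset''$ and containing 0, such that $X_{z,a}$ is finite iff $R(z,a)$ fails. The statement that $b$ is the greatest element of $X_{z,a}$ is $\Pi^0_3$. So there are uniformly r.e. sets $C^z_k$ with
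$$C^z_{\langle a,b\rangle}\text{ coinfinite}\iff b\text{ is the greatest element of }X_{z,a}.$$

Run the construction with $d=\infty$ and the standard enumerations of these sets. If $z\in T$, only finitely many $C^z_k$ are coinfinite, and Lemma 4.4 gives (C). If $z\notin T$, Lemma 4.3 shows that (C) fails. This is a many-one reduction of $T$ to $I_F$. The last assertion follows from Lemmas 4.1 and 4.2 and Proposition 2.1. □

In particular, no $\Pi^0_5$ condition can replace (C) in Theorem 3.2.

## 5. Bounding the number of switches

For general classes, bounds on the number of switches give a proper hierarchy [8]. For the classes $\mathcal L(V)$ this hierarchy collapses.

No switch is needed if $V$ has finite codimension. Otherwise at least one is needed, since by Lemma 2.3 the space $V$ has a positive lock and $V_\infty$ has a negative lock. Over infinite fields one switch suffices for every learnable $\mathcal L(V)$ [7]. It remains to treat finite fields.

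**Theorem 5.1.** *Let $F$ be finite and let $V$ have infinite codimension. Suppose that $\mathcal L(V)$ is SwBC-learnable with a constant bound on the number of switches. Then one switch suffices, and $V$ has infinite defect.*

**Proof.** Let $M$ be such a learner. By Theorem 3.2, $V$ is maximal and satisfies (C). Every history that fits a member of $\mathcal L(V)$ extends to a dialogue for it. So among the histories that fit some large member there is one with the greatest number of switches. Extend it to a negative lock $\sigma$ for a large space $W$. Then
$$\text{every extension of }\sigma\text{ that fits some large member has a negative request.}\tag{6}$$
Let $Z=\operatorname{sp}(\operatorname{pos}(\sigma))$, a finite subspace of $W$.

For $X\in\mathcal L(V)$, put $X^*=(X\cap W)+Z$. Then $X^*\in\mathcal L(V)$ and $\sigma$ fits $X^*$. Since $W$ has finite codimension, $X^*$ is large iff $X$ is large. For a finite set $N$, put
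$$N^*=\{x:\text{for all }z\in Z,\ x-z\in N\text{ or }x-z\notin W\}.$$
This set is decidable uniformly in $N$, as $W$ is recursive. When $N$ increases to $V_\infty-X$, the set $N^*$ increases to $V_\infty-X^*$.

The new learner begins by requesting negative data and outputting $G(N,t)$. At step $t$ it inspects the first $t$ finite sequences $\tau$. If one of them has all entries in $N^*\cup\{\#\}$ and $M$ makes a positive request at $\sigma\tau$, the learner changes permanently to positive data. From then on it conjectures $V+\operatorname{sp}(P)$.

If the target $X$ is small, then $\sigma$ extends to a positive lock for $X^*$. Stopping this extension at its first positive request gives a sequence $\tau$ that is eventually found. If $X$ is large, no such $\tau$ exists, since for a shortest one the history $\sigma\tau$ would fit $X^*$ and contradict (6). So the learner succeeds with at most one switch.

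Now suppose that the defect is finite. Then $U=\widehat V+Z$ is a small member of $\mathcal L(V)$ contained in $W$. Hence $\sigma$ extends to a positive lock $\sigma'$ for $U$. Let $x\in\operatorname{neg}(\sigma')$. The space $V^\circ$ separates the points of the finite-dimensional space $(U+Fx)/\widehat V$, so it induces all functionals on it. Choose $f_x\in V^\circ$ that vanishes on $U$ but not at $x$. The intersection of the finitely many kernels $\ker f_x$ is large, and $\sigma'$ fits it. This contradicts (6). □

Thus, for finite $d$, the class $\mathcal L(V')$ of Theorem 4.5 is learnable, but not with any constant bound on the number of switches. On the other hand, even learnability with one switch does not force a space to be thin.

**Example 5.2.** *For $d=\infty$, the class $\mathcal L(V')$ of Theorem 4.5 is SwBC-learnable with one switch.*

**Proof.** Request negative data and output $G(N,t)$ until, for some $\ell$ with $1\le\ell\le t$, the set $N$ excludes a subspace of $E_{2^\ell}$ of dimension greater than $2^{\ell-1}$. From then on request positive data and conjecture $V'+\operatorname{sp}(P)$.

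Since $J$ consists of even numbers, the proof of Lemma 4.2 gives $\dim(\widehat{V'}\cap E_{2^\ell})\ge2^{\ell-1}$. A large target contains $\widehat{V'}$, so no switch occurs and Lemma 3.3 applies. A small target $X$ with $\dim(X/V')=k$ satisfies $\dim(X\cap E_{2^\ell})\le\ell+k<2^{\ell-1}$ for large $\ell$. A complement of $X\cap E_{2^\ell}$ in $E_{2^\ell}$ is then eventually excluded. So the switch occurs, and almost all later hypotheses are correct. □

## References

[1] J. Bārzdiņš, Two theorems on the limiting synthesis of functions, in: Theory of Algorithms and Programs, vol. 1, Latvian State University, Riga, 1974, pp. 82–88 (in Russian).

[2] A.A. Beros, Learning theory in the arithmetic hierarchy, J. Symbolic Logic 79 (2014) 908–927; arXiv:1302.7069.

[3] L. Blum, M. Blum, Toward a mathematical theory of inductive inference, Inform. Control 28 (1975) 125–155.

[4] J. Case, C. Smith, Comparison of identification criteria for machine inductive inference, Theoret. Comput. Sci. 25 (1983) 193–220.

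[5] Z. Gao, F. Stephan, G. Wu, A. Yamamoto, Learning families of closed sets in matroids, in: Computation, Physics and Beyond, Lecture Notes in Comput. Sci., vol. 7160, Springer, 2012, pp. 120–139.

[6] E.M. Gold, Language identification in the limit, Inform. Control 10 (1967) 447–474.

[7] V.S. Harizanov, F. Stephan, On the learnability of vector spaces, J. Comput. System Sci. 73 (2007) 109–122.

[8] S. Jain, F. Stephan, Learning by switching type of information, Inform. and Comput. 185 (2003) 89–104.

[9] I. Kalantari, A. Retzlaff, Maximal vector spaces under automorphisms of the lattice of recursively enumerable vector spaces, J. Symbolic Logic 42 (1977) 481–491.

[10] G.W. Mackey, On infinite-dimensional linear spaces, Trans. Amer. Math. Soc. 57 (1945) 155–207.

[11] G. Metakides, A. Nerode, Recursively enumerable vector spaces, Ann. Math. Logic 11 (1977) 147–171.

[12] R.I. Soare, Recursively Enumerable Sets and Degrees, Springer, Berlin, 1987.

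[13] F. Stephan, Y. Ventsov, Learning algebraic structures from text, Theoret. Comput. Sci. 268 (2001) 221–273.
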